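# A POTENTIAL FUNCTION PROOF FOR PIECEWISE LINEAR DYNAMIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof that Sawaki's policy improvement algorithm converges for monotone contractive dynamic programs in which the one-step minimum is attained. One number, the current error plus a multiple of the one-sided residual, never increases and shrinks by the contraction coefficient at each iteration that uses a greedy policy. This yields uniform convergence from any bounded starting function, and a stopping rule valid for greedy policies.

If the actions are finite in number and preserve piecewise linearity, and finitely many evaluation steps are taken per iteration, the algorithm constructs ε-optimal piecewise linear costs and piecewise constant policies.

## 1. Introduction

Blackwell [2] and Denardo [4] develop the theory of monotone contractive dynamic programs. Within it, Sawaki [8] singles out the programs that preserve piecewise linearity, and solves them by a form of the modified policy iteration of Puterman and Shin [7]. We take his main theorem to be the convergence of this algorithm (Theorem 4 of [8]). We prove it together with his other three theorems, on piecewise linearity, monotone descent and stopping.

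The simplest convergence proof known to us is the classical sandwich argument; a recent version is Proposition 2.3 of Peng, Stachurski and Yang [5]. It assumes that the first step lowers the starting function, and establishes four facts:

- the iterates of each policy descend;
- the starting condition is inherited by the next iteration;
- the iterates stay above the optimal cost;
- they stay below the iterates of successive approximation.

Bertsekas [1, Section 2.5.1] removes the starting condition by a chain of lemmas that carry an error term through these comparisons. Canbolat and Rothblum [3], Thiery and Scherrer [11], and Scherrer et al. [9] analyze approximate versions of the algorithm.

Our convergence proof uses none of the four facts and no starting condition. It checks the effect of a single step on a single number (Lemma 1). The same check bounds the loss of the policies and justifies the stopping rule. The sandwich argument is itself brief, so under its starting condition the saving is more in intermediate facts than in lines. Without that condition, the one check replaces the whole chain of lemmas. Unlike [5], we do need contraction.

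The ingredients are old. Inequality (1) below is Blackwell's argument. The decay of the one-sided residual is used in [1], [9] and [11], and dividing a residual by $1-\beta$ is familiar from bounds such as those of Porteus [6]. We claim no priority for convergence from an arbitrary start or for a geometric rate. What we offer is the combination of error and residual into one potential. We have not seen this elsewhere, although we have not examined the full texts of [3] and [11].

Section 2 formulates the model and proves the basic lemma. Section 3 gives two examples. Section 4 treats the algorithm and its convergence, and Section 5 contains a numerical example and concluding remarks. The only outside result used is Banach's fixed point theorem.

## 2. Piecewise Linear Dynamic Programs

Let $\Omega$ be a nonempty subset of a real linear space. Let $V$ be the space of bounded real functions on $\Omega$, with the pointwise order and the supremum norm. A policy $\delta$ selects an action $\delta(x)\in A_x$ at each state $x$. Given a loss function $h$, put
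$$(U_\delta v)(x)=h(x,\delta(x),v),\qquad (U_*v)(x)=\inf_{a\in A_x}h(x,a,v).$$
Call $\delta$ *greedy* for $v$ if $U_\delta v=U_*v$. As in [8], we assume throughout that

- each $U_\delta$ maps $V$ into $V$ and is monotone;
- $\|U_\delta u-U_\delta v\|\le\beta\|u-v\|$ for a fixed $\beta\in[0,1)$;
- every $v\in V$ has a greedy policy.

The operator $U_*$ is also a $\beta$-contraction, since $U_*u-U_*v\le U_\delta u-U_\delta v$ when $\delta$ is greedy for $v$. Let $v^\delta$ and $v^*$ be the fixed points of $U_\delta$ and $U_*$. We write $U_\delta^\infty v=\lim_k U_\delta^kv=v^\delta$. A function $v$ is *ε-optimal* if $\|v-v^*\|\le\varepsilon$, and a policy $\delta$ is *ε-optimal* if $v^\delta$ is.

Put $|f|_+=\sup_x\max\{f(x),0\}$. If $c=|u-v|_+$, then $U_\delta u\le U_\delta(v+c)\le U_\delta v+\beta c$. Hence
$$|U_\delta u-U_\delta v|_+\le\beta\,|u-v|_+ .\tag{1}$$
Since $v^*\le U_\delta v^*$, (1) gives $|v^*-v^\delta|_+\le\beta|v^*-v^\delta|_+$, that is, $v^*\le v^\delta$. Equality holds when $\delta$ is greedy for $v^*$, so $v^*$ is indeed the optimal cost.

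A *simple partition* divides $\Omega$ into finitely many cells, each defined by finitely many strict or weak linear inequalities. A function is *piecewise (p.w.) linear* if it is linear on each cell of some simple partition. A policy is *p.w. constant* if it is constant on each cell of one. The pieces may equally be taken affine.

For a finite set $L$ of affine functions, group together the states at which each member of $L$ has the same sign ($-$, $0$ or $+$). This gives a simple partition $P(L)$. Write $U_a$ for the operator of the constant policy $a$.

**Assumption I (A.I.).** All $A_x$ equal one finite set $A$, and $U_av$ is p.w. linear for each $a\in A$ and each p.w. linear $v\in V$.

**Theorem 1.** Let (A.I.) hold, let $v\in V$ be p.w. linear, and let $\delta$ be p.w. constant. Then $U_\delta v$ and $U_*v$ are p.w. linear, and $v$ has a p.w. constant greedy policy.

**Proof.** Let $L$ consist of the affine functions defining the cells of $\delta$ and of all the $U_av$, together with all differences of two linear pieces of the functions $U_av$. On a cell of $P(L)$, the policy $\delta$ is constant, each $U_av$ is linear, and each $U_av-U_bv$ has constant sign. So the first minimizing action, in a fixed ordering of $A$, is the same throughout the cell, and $U_\delta v$ and $U_*v$ are linear there. ∎

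We now define the *residual* and the *potential* of a function $y\in V$ and a policy $\delta$:
$$r(y,\delta)=|U_\delta y-y|_+,\qquad \Phi(y,\delta)=\|y-v^*\|+\frac{r(y,\delta)}{1-\beta}.$$
The second term of $\Phi$ is a reserve. An application of $U_\delta$ can raise the error by $r$, but it releases at least $r$ from the reserve.

**Lemma 1.** Let $y\in V$, let $\delta$ be a policy, and let $1\le k\le\infty$.

(i) If $\delta'$ is greedy for $y$, then $\Phi(y,\delta')\le\Phi(y,\delta)$.

(ii) $\Phi(U_\delta^ky,\delta)\le\Phi(y,\delta)$.

(iii) If $\delta$ is greedy for $y$, then $\Phi(U_\delta^ky,\delta)\le\beta\,\Phi(y,\delta)$.

**Proof.** Part (i) holds because $U_{\delta'}y\le U_\delta y$.

Put $z=U_\delta y$, $e=\|y-v^*\|$ and $r=r(y,\delta)$. By (1), $r(z,\delta)\le\beta r$. Also
$$v^*-\beta e\le U_*y\le z\le y+r\le v^*+e+r .$$
Therefore
$$\Phi(z,\delta)\le e+r+\frac{\beta r}{1-\beta}=\Phi(y,\delta).$$
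Repeating this gives (ii), with $k=\infty$ following by continuity of $\Phi(\cdot,\delta)$.

If $\delta$ is greedy for $y$, then $\|z-v^*\|=\|U_*y-U_*v^*\|\le\beta e$. So the first step multiplies both terms of $\Phi$ by at most $\beta$. By (ii) the remaining steps do not increase $\Phi$, which gives (iii). ∎

## 3. Examples

These examples illustrate (A.I.) and are not used in the proofs.

**Model 1. A partially observable Markov decision process**

Let $\Omega$ be the probability simplex in $R^N$, with finitely many actions $a$ and signals $\theta$. Let $M_{a\theta}$ be nonnegative matrices with $\sum_\theta\mathbf 1\cdot M_{a\theta}x=1$ on $\Omega$. Following the idea of Smallwood and Sondik [10], we cancel the denominator in Bayes' rule. Extend $v$ to nonnegative vectors by $\tilde v(z)=(\mathbf 1\cdot z)\,v(z/(\mathbf 1\cdot z))$ and $\tilde v(0)=0$. Then
$$(U_av)(x)=c^a\cdot x+\beta\sum_\theta\tilde v(M_{a\theta}x).$$
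This operator is a monotone $\beta$-contraction.

Let $v$ be p.w. linear. Since $\mathbf 1\cdot x=1$ on $\Omega$, its pieces and the functions $\ell$ defining its cells may be taken homogeneous. Let $L$ consist of all the functions $\ell(M_{a\theta}x)$ and $\mathbf 1\cdot M_{a\theta}x$. Each summand is linear on each cell of $P(L)$, so (A.I.) holds.

**Model 2. A program whose optimal cost is not p.w. linear**

Identify $s\in[0,1]$ with $(s,1-s)$, and let $0<\beta<1$. Take a single action, with $(U_av)(s)=s+\beta v(\min\{2s,1\})$. Then (A.I.) holds, but
$$v^*(s)=\sum_{j\ge0}\beta^j\min\{2^js,1\}$$
has a corner at $2^{-j}$ for every $j\ge1$. Thus exact evaluation of a policy can destroy piecewise linearity.

## 4. The Algorithm and Its Convergence

**Algorithm**

Choose any $y^0\in V$, any policy $\delta^0$, and numbers $k_n\in\{1,2,\ldots,\infty\}$. For $n=0,1,2,\ldots$:

(i) Set $y^{n+1}=U_{\delta^n}^{k_n}y^n$.

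(ii) Choose $\delta^{n+1}$ greedy for $y^{n+1}$.

Thus $\delta^n$ is greedy for $y^n$ whenever $n\ge1$. Write $r_n=r(y^n,\delta^n)$ and $\Phi_n=\Phi(y^n,\delta^n)$. The stopping test is given in Theorem 3.

The following is the main theorem. It contains Theorem 4 of [8], which asserts pointwise convergence of $y^n$ to $v^*$ when $y^0\ge U_{\delta^0}y^0$.

**Theorem 2.** For every $n\ge1$,
$$\|y^n-v^*\|\le\beta^{n-1}\Phi_0\qquad\text{and}\qquad\|v^{\delta^n}-v^*\|\le\beta^{n-1}\Phi_0 .$$
In particular, $y^n$ converges uniformly to the solution $v^*$ of $v=U_*v$.

**Proof.** Lemma 1(i) and (iii) give
$$\Phi_{n+1}\le\Phi(y^{n+1},\delta^n)\le\beta\,\Phi_n\quad\text{whenever }\delta^n\text{ is greedy for }y^n.\tag{2}$$
Parts (i) and (ii) give $\Phi_1\le\Phi_0$. Hence $\Phi_n\le\beta^{n-1}\Phi_0$. Finally,
$$\|y^n-v^*\|\le\Phi_n,\qquad\|v^{\delta^n}-v^*\|\le\Phi_n,\tag{3}$$
the first by definition and the second by Lemma 1(ii) with $k=\infty$. ∎

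The starting condition of [8] says exactly that $r_0=0$. In that case we recover Theorem 2 of [8] and its corollary.

**Corollary 1.** If $y^0\ge U_{\delta^0}y^0$, then for every $n$ we have $r_n=0$ and
$$y^n\ge U_{\delta^n}y^n\ge\cdots\ge U_{\delta^n}^{k_n}y^n=y^{n+1}\ge v^{\delta^n}\ge v^*.$$

**Proof.** By (1), an application of $U_\delta$ keeps a zero residual zero. So does passing to $v^\delta$, or to a greedy policy. The residual therefore vanishes at every step. This says that $U_{\delta^n}^jy^n$ decreases in $j$, and its limit is $v^{\delta^n}\ge v^*$. ∎

Next we turn to termination. By Corollary 1, under the starting condition of [8] the test below is Sawaki's test $\|y^n-y^{n+1}\|\le(1-\beta)\varepsilon$, and $v^*\le v^{\delta^n}\le y^{n+1}\le y^n$. So we recover Theorem 3 of [8].

**Theorem 3.** Let $\varepsilon>0$. The inequality
$$\|y^n-y^{n+1}\|+\frac{r_n}{1-\beta}\le(1-\beta)\varepsilon\tag{4}$$
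holds for all large $n$. If it holds and $\delta^n$ is greedy for $y^n$, as it always is for $n\ge1$, then $y^n$ and $\delta^n$ are ε-optimal.

**Proof.** The left side of (4) is at most $\Phi_n+\Phi_{n+1}$, which tends to zero. If (4) holds and $\delta^n$ is greedy, then (2) gives
$$\Phi_n\le\|y^n-y^{n+1}\|+\frac{r_n}{1-\beta}+\Phi_{n+1}\le(1-\beta)\varepsilon+\beta\Phi_n .$$
So $\Phi_n\le\varepsilon$, and (3) finishes the proof. ∎

**Corollary 2.** Let (A.I.) hold and let every $k_n$ be finite. Start from a p.w. linear $y^0\in V$ and a p.w. constant $\delta^0$, for instance $y^0=0$ and a constant policy. Choose the greedy policies as in Theorem 1. Then every $y^n$ is p.w. linear and every $\delta^n$ is p.w. constant. For each $\varepsilon>0$, test (4) is passed at some $n\ge1$, and $y^n$ and $\delta^n$ are then ε-optimal.

**Proof.** Apply Theorem 1 at each step, and then Theorem 3. ∎

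**Remark 1.** Greediness is omitted from the statement of Theorem 3 in [8], but it is used in the proof there, and it cannot be dropped at $n=0$. Take one state and $h(x,a,v)=a+\beta v$ with $a\in\{0,1\}$. Start from $\delta^0=1$ and $y^0=1/(1-\beta)$. Then $r_0=0$ and $y^1=y^0$, so the test is passed for every $\varepsilon$, although $v^*=0$.

**Remark 2.** The proof of Theorem 4 in [8] obtains a pointwise limit and then appeals to the continuity of $U_*$, which is continuity in norm. That step needs uniform convergence, which Theorem 2 supplies.

## 5. A Numerical Example and Conclusion

The following example shows why the reserve is needed. Take two states and $\beta=0.8$. State 2 is absorbing and costs nothing. In state 1 one may *stay* at cost 1, or *leave* for state 2 at cost 0. Thus $v^*=(0,0)$. Start from $y^0=(-1,1)$, for which staying is greedy, and take $k_n=2$.

TABLE I

| operation | $y$ | policy | error | $r/(1-\beta)$ | $\Phi$ |
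|---|---|---|---|---|---|
| start | (−1, 1) | stay | 1 | 6 | 7 |
| evaluate | (0.2, 0.8) | stay | 0.8 | 4.8 | 5.6 |
| evaluate | (1.16, 0.64) | stay | 1.16 | 3.84 | 5 |
| improve | (1.16, 0.64) | leave | 1.16 | 0 | 1.16 |
| evaluate | (0.512, 0.512) | leave | 0.512 | 0 | 0.512 |

Over the first iteration the error grows from 1 to 1.16, while the potential falls at every step. In the third row the potential equals 5, which is exactly the loss from staying forever.

Convergence of the costs, convergence of the policies' costs, and the stopping rule all come from the one-step estimate in Lemma 1. Piecewise linearity plays no part in that estimate. Its role, through Theorem 1, is to give every iterate a finite description.
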